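# Symmetric Equilibrium in the Keller–Tseng Insider Trading Game: A Short Proof and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keller and Tseng (2026) state that their many-asset Kyle game has an equilibrium of an explicit one-parameter form, for general priors and payoffs. The statement is false in that generality, already with two signals. We give a short, elementary proof of a corrected version: with $I\ge2$ equally likely signals and equidistant noise-weighted payoffs, there is a long–short equilibrium whose scale lies in $[\sqrt2,\sqrt I]$. In the canonical game with countably many orthonormal securities, the proposed form gives an equilibrium if and only if the signal set is finite and the prior is uniform. For linearly independent payoffs, the proposed transfer of that equilibrium to the original game requires equidistance.

## 1 Introduction

In the single auction of Kyle (1985), an insider optimizes against prices that are inferred from his own strategy. Much is known about this problem for Gaussian payoffs (e.g., Caballé and Krishnan (1994) for several assets, and Monteiro and Tourky (2026) for uniqueness with one asset). There are also results for a single non-Gaussian asset (e.g., Cho and El Karoui (2000); Kühn and Lorenz (2023)). Keller and Tseng (2026), henceforth KT, allow a continuum of assets and a general signal space. Their main result, Theorem 6.2, has two parts. First, a scaled long–short strategy is an equilibrium of an auxiliary *canonical game*. Second, a linear change of variables turns it into an equilibrium of the original game.

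In this paper, we show that both parts are false as stated (Example 6.4), so no proof at full strength is possible. We prove the following instead.

- **Existence.** With finitely many equally likely signals and equidistant payoff vectors, a suitably scaled long–short strategy is an equilibrium (Theorem 5.2). This covers KT's finite uniform canonical game for every number of signals.
- **Necessity in the canonical game.** With orthonormal securities, KT's strategy fails for every other countable signal space and prior. With a bounded payoff kernel of infinite rank, it always fails (Corollary 6.2).
- **Necessity in the original game.** With a finite uniform prior and linearly independent payoffs, the equilibrium of the orthonormal game can be transferred by KT's map only if the noise-weighted payoffs are equidistant (Theorem 6.3).

The existence proof has two tasks. The first is to show that a stationary order is globally optimal. KT appeal to concavity of the insider's objective, which does not hold (Remark 4.2). We write his marginal profits as one-dimensional integrals and apply a monotone likelihood ratio comparison twice. The second task is to solve the scalar equilibrium equation. An exact symmetry identity places its root between $\sqrt2$ and $\sqrt I$. The argument needs no rough paths, whitening, operator first-order condition, or large-scale asymptotics.

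The model, the ansatz, the scalar equation, and the finite uniform statement are due to KT. They also treat finitely many signals in a companion paper, which we have not seen. Our reduced problem is that of a monopolist pricing symmetric products under mixed logit demand. Equal markups are optimal under logit and generalized extreme value demand (see Zhang, Rusmevichientong, and Topaloglu (2018)), but need not be for general i.i.d. values (Chawla, Hartline, and Kleinberg (2007)). A related worst-case problem in selecting among normal means goes back to Somerville (1954). The classical tools we use are credited where they appear.

We proceed as follows. Section 2 sets out the games and KT's claim. Sections 3–5 contain the whole existence proof, treating inference, portfolio choice, and equilibrium in turn. Section 6 gives the necessary conditions and the counterexample, and Section 7 notes what remains open.

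## 2 Model

### 2.1 The Trading Game

The insider observes a signal $s$ drawn from a Borel probability space $(S,\mu)$. When $S$ is countable, we assume that it has at least two points, each of positive mass. Given $s$, asset $x\in[\underline x,\bar x]$ has expected payoff $\eta_s(x)$, where $\eta_s$ is a probability density. The insider submits a portfolio $W$ in the Hölder space $C^\delta$, for a fixed $\delta\in(\frac12,1]$, and the market maker observes
$$
dY_x=W(x)\,dx+\sigma(x)\,dB_x .
$$
Here $B$ is a Brownian motion and $\sigma\in C^\delta$ is strictly positive. The price $P(x)$ is the posterior mean payoff of asset $x$ under the market maker's belief about the insider's strategy. The insider maximizes $\mathbb E\int W(\eta_s-P)\,dx$.

One formulation covers this game and KT's canonical game. Let $H$ be a separable real Hilbert space, and let $s\mapsto v_s\in H$ be a bounded measurable map of *payoff vectors*, with mean $\bar v=\int v_s\,\mu(ds)$. An order $w\in H$ generates the order flow
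$$
\omega(h)=\langle w,h\rangle+X(h),\qquad h\in H,
$$
where $X$ is a centered Gaussian process with $\mathbb E[X(h)X(h')]=\langle h,h'\rangle$. By the Cameron–Martin formula, the law of $\omega$ has density $\exp(\omega(w)-\frac12\|w\|^2)$ relative to its law under the zero order.

A *strategy* is a bounded measurable map $u\mapsto\theta_u\in H$. If the market maker believes in this strategy, his posterior is $\pi(du)=p(u)\mu(du)$, where
$$
p(u)=\frac{e^{\Lambda(u)}}{\int e^{\Lambda(t)}\mu(dt)},\qquad \Lambda(u)=\omega(\theta_u)-\tfrac12\|\theta_u\|^2. \tag{1}
$$
We take a jointly measurable version of $\Lambda$. The insider's expected profit is then
$$
J_s(w)=\mathbb E\Big\langle w,\;v_s-\int v_u\,\pi(du)\Big\rangle. \tag{2}
$$

**Definition 1.** A strategy is an *equilibrium* if, when the market maker believes in it, $\theta_s$ maximizes $J_s$ over $H$ for $\mu$-almost every $s$.

The original game is the case
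$$
H=L^2(dx),\qquad w=W/\sigma,\qquad v_s=\sigma\eta_s,\qquad \omega(h)=\int \frac h\sigma\,dY. \tag{3}
$$
Restricting deviations to $C^\delta$ does not affect optimality, since $C^\delta$ is dense in $L^2$ and $J_s$ is continuous by dominated convergence. KT define $\int\cdot\,dY$ pathwise. Their integral and the Wiener integral are limits of the same Riemann sums, so they agree almost surely and give the same $J_s$.

### 2.2 The Canonical Game

KT describe the canonical game in two ways.

- *Kernel form* (their Section 5). Let $k(s,t)=\int\eta_s\eta_t\,\sigma^{-2}dx$. Then $H$ is the reproducing kernel Hilbert space of $k$, and $v_s=k(\cdot,s)$.
- *Orthonormal form* (their indicator pseudo-securities, used in their finite-signal calculations). Here $S$ is countable, $H=\ell^2(S)$, and $v_s=e_s$ is the standard basis vector.

These are different games in general, since $\langle v_s,v_t\rangle$ equals $k(s,t)$ in the first and $\mathbf 1_{\{s=t\}}$ in the second. We treat both.

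Let $Q$ be the orthogonal projection onto $\bar v^\perp$. Define $T:L^2(\mu)\to L^2(\sigma^{-2}dx)$ by $Tf=\int f(u)\eta_u\,\mu(du)$, and let $\mathbf L=(T^*T)^{1/2}$. KT's Theorem 6.2 asserts that, for some $\alpha>0$:

**(A)** $\theta_s=\alpha Qv_s$ is an equilibrium of the canonical game;

**(B)** $W_s=T\mathbf L^{-1}\theta_s$ is an equilibrium of the original game.

### 2.3 The Symmetry Assumption

Sections 3–5 use the following hypothesis.

**Assumption 1.** $S=\{1,\dots,I\}$ with $I\ge2$, the prior is uniform, and there is $\ell>0$ such that $\|v_s-v_t\|^2=2\ell^2$ for all $s\ne t$.

Put $\hat v_s=(v_s-\bar v)/\ell$ and $\mathbf Q=\mathbf I-\frac1I\mathbf 1\mathbf 1^{\mathsf T}$. The families $(\hat v_s)$ and $(\mathbf Qe_s)$ both sum to zero and have the same pairwise distances. They therefore have the same Gram matrix, namely $\mathbf Q$.

## 3 The Market Maker's Inference

Fix $\alpha>0$ and the belief $\theta_j=\alpha\hat v_j$. After relabeling, the true signal is $1$. Associate with an order $w$ its *gaps*
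$$
d_j=\alpha\langle w,\hat v_1-\hat v_j\rangle,\qquad\text{so that } d_1=0 .
$$
Let $Z_1,\dots,Z_I$ be independent standard normal variables with average $\bar Z$. The vector $(X(\hat v_j))_j$ has the law of $(Z_j-\bar Z)_j$. Terms that do not depend on $j$ cancel in (1), so the posterior probabilities $\pi(\{j\})$ have the joint law of
$$
p_j=\frac{e^{\alpha Z_j-d_j}}{\sum_l e^{\alpha Z_l-d_l}},\qquad j=1,\dots,I. \tag{4}
$$

We separate the coordinates in (4) with the Gumbel representation of logit probabilities (McFadden (1974)). Define
$$
F(y)=\mathbb E\exp(-e^{\alpha Z_1-y}),\qquad r=F'/F,\qquad G(y)=\prod_{l=1}^I F(y+d_l).
$$

**Lemma 3.1.** *For $j\ne l$,*
$$
\mathbb E[p_j]=\int_{\mathbb R} r(y+d_j)G(y)\,dy,\qquad
\mathbb E[p_jp_l]=\int_{\mathbb R} r(y+d_j)\,r(y+d_l)\,G(y)\,dy .
$$

*Proof.* Let $A_j=e^{\alpha Z_j-d_j-y}$. The substitution $\tau=e^{-y}$ gives
$$
p_j=\int A_je^{-\sum_m A_m}\,dy,\qquad p_jp_l=\int A_jA_le^{-\sum_m A_m}\,dy .
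$$
The $A_j$ are independent, with $\mathbb E[e^{-A_j}]=F(y+d_j)$ and $\mathbb E[A_je^{-A_j}]=F'(y+d_j)$. Take expectations and use Tonelli's theorem. ∎

The next lemma rests on a classical fact: a density $e^{-V}$ with $V'$ convex has nonpositive third cumulant. It is a relative of the GHS inequality (cf. Ellis, Monroe, and Newman (1976)). We include a sign-change proof in the manner of Karlin (1968).

**Lemma 3.2.** *The function $r$ is positive, decreasing, and log-concave.*

*Proof.* Let
$$
K(\lambda)=\log\int_{\mathbb R} e^{-V_\lambda(u)}du,\qquad V_\lambda(u)=e^u+\frac{u^2}{2\alpha^2}-\lambda u .
$$
Substituting $u=\alpha Z_1-y$ in $F$ and $F'$ gives
$$
r(y)=\exp\big(K(\lambda+1)-K(\lambda)\big),\qquad \lambda=-y/\alpha^2 .
$$
It therefore suffices to show that $K''>0$ and $K'''\le0$.

Fix $\lambda$, let $U$ have density proportional to $e^{-V_\lambda}$, and put $m=\mathbb EU$. Then $\kappa_2:=K''(\lambda)=\operatorname{Var}U>0$ and $\kappa_3:=K'''(\lambda)=\mathbb E(U-m)^3$. The quadratic
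$$
D(u)=(u-m)^2-\frac{\kappa_3}{\kappa_2}(u-m)-\kappa_2
$$
has two distinct real roots, and $\mathbb E[D(U)]=\mathbb E[(U-m)D(U)]=0$. Let $\chi$ be the affine function that agrees with $V_\lambda'$ at these roots. Since $V_\lambda'$ is convex, $D\cdot(V_\lambda'-\chi)\ge0$ everywhere. Integration by parts now gives
$$
0\le\mathbb E\big[D(U)\big(V_\lambda'(U)-\chi(U)\big)\big]=\mathbb E\big[D(U)V_\lambda'(U)\big]=\mathbb E[D'(U)]=-\kappa_3/\kappa_2 .\qquad∎
$$

## 4 The Insider's Portfolio Choice

By (2) and (4), the insider's profit depends only on his gaps:
$$
J_1(w)=\frac\ell\alpha R(d),\qquad R(d)=\sum_j d_j\,\mathbb E[p_j]. \tag{5}
$$
Since $\partial p_l/\partial d_j=p_jp_l-\mathbf 1_{\{j=l\}}p_j$, we have, for $j\ge2$,
$$
\partial_jR=\mathbb E[p_j]-\sum_l(d_j-d_l)\,\mathbb E[p_jp_l]. \tag{6}
$$
Let $\nu_j$ be the probability measure with density proportional to $r(y+d_j)G(y)$. By Lemma 3.1, equation (6) becomes
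$$
\partial_jR=\mathbb E[p_j]\Big(1-\int\phi_j\,d\nu_j\Big),\qquad \phi_j(y)=\sum_l(d_j-d_l)\,r(y+d_l). \tag{7}
$$

We use the standard monotone likelihood ratio comparison. Let $\nu,\nu'$ be probability measures on $\mathbb R$ with positive densities and with $d\nu'/d\nu$ nonincreasing. Then
$$
\int\phi\,d\nu'\ge\int\phi\,d\nu\qquad\text{for every nonincreasing }\phi\ge0. \tag{8}
$$
Indeed, the densities cross at most once, so $\nu'$ gives every left half-line at least as much mass as $\nu$ does. Integrating over the level sets of $\phi$ gives (8). Recall also that if $\psi>0$ is log-concave and $c'>c$, then $\psi(y+c')/\psi(y+c)$ is nonincreasing in $y$.

Write $\mathbf d(t)=(0,t,\dots,t)$.

**Theorem 4.1 (Global Optimality).** *If $t^*>0$ and $\partial_2R(\mathbf d(t^*))=0$, then $\mathbf d(t^*)$ maximizes $R$ over all $d\in\mathbb R^I$ with $d_1=0$.*

*Proof.* *Step 1: Equal gaps are best.* Fix $M>0$, and let $d$ maximize $R$ over the box $\{0\}\times[-M,M]^{I-1}$. Since $R(d)\ge R(\mathbf d(M))>0$, a largest coordinate $d_i$ is positive, and so $i\ge2$.

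Suppose that $d_j<d_i$ for some $j\ge2$. Within the box we may lower $d_i$ or raise $d_j$, so $\partial_iR\ge0\ge\partial_jR$. By (7),
$$
\int\phi_i\,d\nu_i\le1\le\int\phi_j\,d\nu_j. \tag{9}
$$
Because $d_i$ is largest and $r$ is positive and decreasing, $\phi_i$ is nonnegative and nonincreasing. Because $r$ is log-concave, $d\nu_i/d\nu_j\propto r(y+d_i)/r(y+d_j)$ is nonincreasing. Finally, $\phi_i-\phi_j=(d_i-d_j)\sum_l r(\cdot+d_l)>0$. Hence (8) gives
$$
\int\phi_i\,d\nu_i\ge\int\phi_i\,d\nu_j>\int\phi_j\,d\nu_j,
$$
contradicting (9). Thus $d=\mathbf d(t)$ for some $t>0$. As $M$ is arbitrary, $\sup R=\sup_{t>0}R(\mathbf d(t))$.

*Step 2: The best common gap is $t^*$.* At $\mathbf d(t)$, for every $j\ge2$, we have $\phi_j=t\,r$ and $\nu_j=\nu^t$. Here $\nu^t$ has density proportional to $F(y)\psi(y+t)$, with $\psi=rF^{I-1}$. So
$$
\frac{d}{dt}R(\mathbf d(t))=(I-1)\,\mathbb E[p_2]\Big(1-t\int r\,d\nu^t\Big).
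$$
The function $F$ is log-concave because $(\log F)'=r$ decreases, and hence $\psi$ is log-concave. By (8), the positive quantity $\int r\,d\nu^t$ is nondecreasing in $t$. The last factor in the display is therefore strictly decreasing on $(0,\infty)$. It vanishes at $t^*$, so $t^*$ maximizes $R(\mathbf d(t))$ over $t>0$. ∎

**Remark 4.2.** The objective is not concave, contrary to KT's Lemma 6.1. At $\mathbf d(t)$ we have $p_j\le e^{\alpha(Z_j-Z_1)-t}$ for $j\ge2$, so
$$
0<R(\mathbf d(t))\le(I-1)\,t\,e^{\alpha^2-t}\qquad(t>0).
$$
A positive concave function on $(0,\infty)$ cannot tend to zero at infinity.

## 5 Equilibrium

The prescribed order $w=\alpha\hat v_1$ has gaps $\mathbf d(\alpha^2)$. At these gaps, put
$$
q=\mathbb E[p_2],\qquad a=\mathbb E[p_1p_2],\qquad b=\mathbb E[p_2p_3],
$$
with $b=0$ if $I=2$. These moments are continuous in $\alpha$ by dominated convergence. By (6), the stationarity condition in Theorem 4.1 is the scalar equation
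$$
\Phi(\alpha):=q-\alpha^2a=0. \tag{10}
$$
We locate a root using the exchangeability of the true signal with a draw from the posterior. This device is often called the Nishimori identity. Monteiro and Tourky (2026) use it in the single-asset Kyle model.

**Lemma 5.1.** *For every $\alpha>0$, we have $q=2a+(I-2)b$ and $0\le b<a$.*

*Proof.* At $\mathbf d(\alpha^2)$, formula (4) reads $p_j=e^{\alpha y_j}/\sum_le^{\alpha y_l}$ with $y=Z+\alpha e_1$. If $\varphi$ is the standard normal density on $\mathbb R^I$, then $y$ has density $p_1(y)f(y)$, where
$$
f(y)=\varphi(y)\,e^{-\alpha^2/2}\sum_le^{\alpha y_l}.
$$
Since $f$ is invariant under permutations of the coordinates,
$$
\mathbb E[p_2^2]=\int p_1p_2^2\,f=\int p_1^2p_2\,f=a .
$$
Thus $q=\sum_l\mathbb E[p_2p_l]=2a+(I-2)b$. If $I\ge3$, the same invariance gives
$$
a-b=\frac12\int p_2(p_1-p_3)^2f>0 .
$$
If $I=2$, then $b=0<a$. ∎

**Theorem 5.2.** *Under Assumption 1, there is $\alpha^*\in[\sqrt2,\sqrt I]$, depending only on $I$, such that*
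$$
\theta_s=\frac{\alpha^*}{\ell}\,(v_s-\bar v)
$$
*is an equilibrium. Any positive root of $\Phi$ may be used as $\alpha^*$.*

*Proof.* By Lemma 5.1,
$$
\frac{\Phi(\alpha)}{a}=2+(I-2)\frac ba-\alpha^2\ \in\ [\,2-\alpha^2,\ I-\alpha^2\,].
$$
So $\Phi(\sqrt2)\ge0\ge\Phi(\sqrt I)$. The continuous function $\Phi$ therefore has a root in $[\sqrt2,\sqrt I]$, and it has no positive root outside that interval. At a root $\alpha^*$, Theorem 4.1 with $t^*=(\alpha^*)^2$ and equation (5) show that $\alpha^*\hat v_1$ maximizes $J_1$ over $H$. The same argument applies to every signal. ∎

**Corollary 5.3.** *Let the prior be uniform on $I\ge2$ signals.*

*(i) Assertion (A) holds in the orthonormal form, with $\alpha=\alpha^*$.*

*(ii) Assertion (A) holds in the kernel form, with $\alpha=\alpha^*/\ell$, if $k=\ell^2\mathbf I+c\,\mathbf 1\mathbf 1^{\mathsf T}$ for some $\ell>0$ and $c\in\mathbb R$.*

*(iii) Suppose that $\eta_s\in C^\delta$ and $\int\sigma^2(\eta_s-\eta_t)^2dx=2\ell^2$ for all $s\ne t$, where $\ell>0$. Then the original game has the equilibrium*
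$$
W^*_s=\frac{\alpha^*}{\ell}\,\sigma^2\Big(\eta_s-\frac1I\sum_t\eta_t\Big). \tag{11}
$$

*Proof.* In (i) and (ii), Assumption 1 holds and $\langle v_s,\bar v\rangle=\|\bar v\|^2$ for all $s$, so $Qv_s=v_s-\bar v$. For (iii), apply Theorem 5.2 through (3) and note that $W_s^*\in C^\delta$. ∎

**Example 5.4 (Binary Signal).** For two equally likely signals, $\alpha^*=\sqrt2$ exactly. Equidistance is automatic, so any two distinct densities in $C^\delta$ give the equilibrium
$$
W_1^*=-W_2^*=\frac{\sigma^2(\eta_1-\eta_2)}{\|\sigma(\eta_1-\eta_2)\|_{L^2}} .
$$
Along the direction $v_1-v_2$, this is a single-asset Bernoulli game of the kind studied by Cho and El Karoui (2000).

## 6 The Scope of the Ansatz

We now drop Assumption 1. Write $\mathbb E_s$ for expectation when the insider submits $\theta_s$.

Changing the order by $\varepsilon h$ adds $\varepsilon\langle h,\theta_u\rangle$ to $\Lambda(u)$. For bounded $g$, the derivative of $\int g\,d\pi$ in $\varepsilon$ is therefore $\operatorname{Cov}_\pi(g,\langle h,\theta_\cdot\rangle)$. This covariance is bounded, so we may differentiate under the expectation in (2). If $\theta_s$ is optimal, we obtain KT's first-order condition: for all $h\in H$,
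$$
\langle h,v_s\rangle-\mathbb E_s\!\int\langle h,v_u\rangle\,\pi(du)
=\mathbb E_s\operatorname{Cov}_\pi\big(\langle\theta_s,v_\cdot\rangle,\langle h,\theta_\cdot\rangle\big). \tag{12}
$$

### 6.1 The Canonical Game

**Theorem 6.1.** *Let $s\mapsto v_s$ be bounded with $\bar v\neq0$, and suppose that $\theta_s=\alpha Qv_s$ is an equilibrium for some $\alpha>0$. Then:*

*(i) $\langle\bar v,v_s\rangle$ is constant $\mu$-almost everywhere;*

*(ii) the functions $u\mapsto\langle h,v_u\rangle$, $h\in H$, form a finite-dimensional subspace $\mathcal G$ of $L^2(\mu)$.*

*Proof.* (i) Put $g(u)=\langle\bar v,v_u\rangle$ and take $h=\bar v$ in (12). Since $\bar v\perp\theta_u$ for all $u$, we get $g(s)=\mathbb E_s\int g\,d\pi$ almost everywhere. Multiply by $g(s)$ and integrate. Under the joint equilibrium law of $(s,\omega)$, this yields
$$
\mathbb E[g(s)^2]=\mathbb E\big[g(s)\,\mathbb E[g(s)\mid\omega]\big].
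$$
So the posterior variance of $g$ vanishes almost surely. By (1), the posterior has the same null sets as $\mu$. Hence $g$ is constant almost everywhere.

(ii) By (i), $\theta_u=\alpha(v_u-\bar v)$ almost everywhere. Put $P=\int v_u\,\pi(du)$. Then (12) says that, for almost every $s$ and all $g=\langle h,v_\cdot\rangle$,
$$
g(s)=\int A(s,u)g(u)\,\mu(du),\qquad A(s,u)=\mathbb E_s\big[p(u)\big(1+\alpha\langle\theta_s,v_u-P\rangle\big)\big].
$$
Jensen's inequality gives $p(u)\le\int e^{\Lambda(u)-\Lambda(t)}\mu(dt)$. The exponent is Gaussian, with mean and variance bounded uniformly in $s,u,t$. Thus $|A|\le C$ for some constant $C$.

If $g_1,\dots,g_n\in\mathcal G$ are orthonormal, Bessel's inequality gives
$$
\sum_{m=1}^ng_m(s)^2\le\int A(s,u)^2\mu(du)\le C^2
$$
almost everywhere. Integrating over $s$ gives $n\le C^2$. ∎

**Corollary 6.2.** *In the orthonormal form, (A) holds if and only if $S$ is finite and $\mu$ is uniform. In the kernel form with $k$ bounded, (A) fails unless $\int k(s,u)\mu(du)$ is constant almost everywhere and $\mathbf L$ has finite rank.*

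*Proof.* In the orthonormal form, $\langle\bar v,v_s\rangle=\mu(\{s\})$. Apply Theorem 6.1(i) and Corollary 5.3(i).

In the kernel form, $\|\bar v\|^2=\int(T1)^2\sigma^{-2}dx>0$, because $T1$ is a probability density. Also $\langle\bar v,v_s\rangle=\int k(s,u)\mu(du)$. Finally, $(\mathbf L^2f)(s)=\langle\int f(u)v_u\,\mu(du),v_s\rangle$, so the range of $\mathbf L^2$ lies in $\mathcal G$. Apply Theorem 6.1. ∎

### 6.2 The Original Game

Let the prior be finite and uniform, and let the $\eta_s$ be linearly independent. Then $T\mathbf L^{-1}$ is an isometry. It sends the orthonormal-form equilibrium $\alpha^*\mathbf Qe_s$ to portfolios whose orders $W_s/\sigma$ have as Gram matrix a positive multiple of $\mathbf Q$. By the next theorem, no positive multiple of these portfolios is an equilibrium unless the $\sigma\eta_s$ are equidistant and that multiple has the form (11).

**Theorem 6.3.** *Let the prior be uniform on $I\ge2$ signals, with the $v_s$ not all equal. Let $(\theta_s)$ have Gram matrix $\alpha^2\mathbf Q$, where $\alpha>0$. Then $(\theta_s)$ is an equilibrium if and only if Assumption 1 holds, $\theta_s=\alpha\hat v_s$ for all $s$, and $\Phi(\alpha)=0$.*

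*Proof.* Sufficiency is Theorem 5.2. For necessity, subtract $\bar v$ from every payoff vector, which leaves (2) unchanged. Both $(v_s)$ and $(\theta_s)$ now sum to zero, so the matrix $B_{sj}=\langle\theta_s,v_j\rangle$ has zero row and column sums.

*Step 1: The first-order condition.* Under $\mathbb E_s$, the law of the posterior depends only on the Gram matrix of the strategy. Hence, for distinct $s,j,l$,
$$
\mathbb E_s[p_j]=q,\qquad\mathbb E_s[p_sp_j]=a,\qquad\mathbb E_s[p_jp_l]=b,
$$
with $q,a,b$ as in Section 5. Condition (12) becomes
$$
Iq\,v_s=\sum_jc_{sj}\theta_j,\qquad c_{sj}=\sum_l\mathbb E_s[p_jp_l]\,(B_{sj}-B_{sl}). \tag{13}
$$
Since $\sum_jc_{sj}=0$, pairing with $\theta_j$ gives $IqB_{js}=\alpha^2c_{sj}$. Explicitly,
$$
qB_{ss}=\alpha^2aB_{ss},\qquad
IqB_{js}=\alpha^2\big[(a+(I-1)b)B_{sj}-(a-b)B_{ss}\big]\quad(j\ne s). \tag{14}
$$

*Step 2: The scale.* Choose $s$ with $v_s\ne0$. Under the zero order the expected posterior is uniform, so $J_s(\varepsilon v_s)=\varepsilon\|v_s\|^2+o(\varepsilon)$. The optimal profit $J_s(\theta_s)=IqB_{ss}$ is therefore positive. The first equation in (14) gives $q=\alpha^2a$, that is, $\Phi(\alpha)=0$.

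*Step 3: The shape.* Put $\rho=(a+(I-1)b)/(Ia)$, which lies in $(0,1)$ by Lemma 5.1, and let $N=B-\rho B^{\mathsf T}$. By (14), the off-diagonal entries in column $s$ of $N$ have a common value, say $-n_s$. Zero column sums give $N_{ss}=(I-1)n_s$. Zero row sums then give $In_j=\sum_sn_s$ for every $j$. Thus $N$ is a multiple of $\mathbf Q$, and so is
$$
B=\frac{N+\rho N^{\mathsf T}}{1-\rho^2}.
$$
Write $B=\lambda\alpha^2\mathbf Q$, where $\lambda>0$ by Step 2. The vector $v_s-\lambda\theta_s$ is orthogonal to every $\theta_j$, and by (13) it lies in their span. So $v_s=\lambda\theta_s$. Assumption 1 holds with $\ell=\lambda\alpha$, and $\theta_s=\alpha\hat v_s$. ∎

**Example 6.4 (Counterexample to KT's Theorem 6.2).** Take states in $[0,1]$, $\sigma\equiv1$, and two equally likely signals with $\eta_1(x)=1$ and $\eta_2(x)=2x$. Then
$$
k=\begin{pmatrix}1&1\\1&4/3\end{pmatrix}.
$$

In the kernel form, $\langle\bar v,v_1\rangle=1$ and $\langle\bar v,v_2\rangle=7/6$. Under the belief $\theta_s=\alpha Qv_s$, adding $t\bar v$ to an order leaves the posterior unchanged. It raises the profit under signal $2$ by $t\,\mathbb E[p_1]/6$, which is unbounded in $t$. So (A) fails for every $\alpha$.

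In either form, $\theta_1=-\theta_2$ is a nonzero function on $S$ with mean zero, hence a multiple of $f=(1,-1)^{\mathsf T}$. The portfolios in (B) satisfy $W_1=-W_2\neq0$, so Theorem 6.3 applies. If they formed an equilibrium, $T\mathbf L^{-1}f$ would be parallel to $\eta_1-\eta_2=2Tf$. As $T$ is injective, $f$ would be an eigenvector of $\mathbf L$, and hence of $k=2\mathbf L^2$. But $kf=(0,-\frac13)^{\mathsf T}$. So (B) fails for every $\alpha$, under both readings of the canonical game.

The original game with these payoffs does have an equilibrium, namely the one in Example 5.4.

## 7 Conclusion

With a finite uniform prior and equidistant payoff vectors, the long–short equilibrium follows from the shape of one function of one variable and one symmetry identity. This determines exactly when KT's ansatz works in the orthonormal canonical game, and (11) gives the corresponding portfolio in the original game.

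Two questions are not settled here. We have not classified the finite-rank kernels that meet the necessary conditions of Corollary 6.2 but fall outside Corollary 5.3(ii). Nor do we prove or rule out the existence of equilibria of other forms for general priors and payoffs.
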